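\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib,amsmath,amssymb,amsthm,times}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\mathrm{ad}}

\begin{document}

\title{Individual admixture from populations missing in the reference database: identifiability and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The supervised admixture model explains a genome as a mixture of $K$ populations from a reference database. We allow for further ancestry from unsampled (ghost) populations, which split off the tree of the reference populations at unknown points. Markers are independent and bi-allelic, their frequencies follow the neutral Wright--Fisher diffusion without mutation along the tree, and one allele per marker of a single test sample is observed. If $K\geq2$ and the ancestral allele frequency has a density, we prove that the joint law of the test allele and the reference frequencies identifies all ancestry proportions and all split points, for any number of ghosts. This fails under the Brownian approximation of genetic drift. Next, take a known tree with $K\geq3$ leaves and small drift $F$, at most $g\geq 1$ ghosts whose split points are separated from each other and from the leaves, and $N\geq g+1$ diploids per reference population. We prove that the minimax mean squared error for individual admixture from $M$ markers has the exact order $\min\{1,1/(M\eps^{2g})\}$, where $\eps=NF^2/(1+NF)$. For a known tree and $F\to0$, we also find the order of the minimax error when the number of ghosts is unrestricted.
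\end{abstract}

\section{Introduction}
Statements about the ancestry of a person, in forensic casework as well as in studies of population history, are made relative to a reference database. In the admixture model \citep{Pritchard,Alexander}, every allele of the test sample comes from reference population $k$ with probability $q_k$, and the vector $q$ is called individual admixture (IA). The estimated proportions add up to one whether or not the database contains the true sources. A source which is missing from the database is called a ghost population.

\cite{PR} list three reasons for uncertainty in estimates of IA: the number $M$ of markers is finite, the size of the database is finite, and populations may be missing. They give normal approximations for the first two. For the third, their simulations show that a sample from outside the database yields nearly the same barplot, with nearly the same error bars, as a sample admixed from all reference populations. They leave the theory of this case open. We ask here whether a single genome contains the information to separate ghost ancestry from reference ancestry at all, and how many markers and reference individuals this takes.

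Let us review what is known. Later limit theorems and tests for IA \citep{Heinzel,Dette} assume that no population is missing. \cite{Lawson} show by example that ghost admixture and recent admixture can produce the same barplots. \cite{Tvedebrink} and \cite{GarciaErill} provide checks of model fit, which do not estimate the missing fraction. Methods based on $f$-statistics or Gaussian drift \citep{Patterson,Pickrell} do allow for unsampled sources. Closest to our model is \cite{Lipson}, who place a few sources at arbitrary points of a tree of reference populations. These methods use second moments, which cannot distinguish a reference population from its unsampled relatives in general; see Remark~\ref{rem:second}, and \cite{Rogers} for biases caused by ghosts. Parametric models with ghosts have been fitted to frequency spectra by \cite{Kamm} and \cite{Durvasula}. Theorems on identifiability and minimax rates from frequency spectra are available for the size history of a single population \citep{Myers,Bhaskar,Terhorst}. We are not aware of such theorems for the ghost ancestry of an individual.

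We describe the ancestry of the sample by a probability measure $\Lambda$ on the tree of the reference populations. Its atoms at the leaves form $q$, and the remaining mass records where the ghosts split off. Under pure Wright--Fisher drift, and with one observed allele per marker, we obtain three results.
\begin{itemize}
\item If the frequency at the root has a density and reference frequencies are observed exactly, then $\Lambda$ is identifiable without any restriction on its form (Theorem~\ref{T1}).
\item Let the tree be known, with at least three leaves and edge lengths of small order $F$, and put $\eps=NF^2/(1+NF)$. With $g$ separated ghosts and $N\geq g+1$ diploids per population, the number of markers which is necessary and sufficient for estimating $q$ is of order $\eps^{-2g}$ (Theorem~\ref{T2}). Without ghosts, order $\eps^{-1}$ suffices.
\item For a known tree, $F\to0$, $2N\geq r+2$ and $\eps^{-r}\ll M\ll\eps^{-r-1}$, the minimax Wasserstein error for an unrestricted $\Lambda$ is of order $1/r$ (Theorem~\ref{T3}).
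\end{itemize}
The reason behind these results is geometric. Admixture interpolates allele frequencies linearly, whereas weak drift interpolates them linearly on the arcsine scale. The $r$th Taylor coefficient of the sine then makes the $r$th moments of $\Lambda$ visible, with information of order $\eps^r$ per marker.

The reduction to moments follows the theory of finite mixtures \citep{WuYang} and of latent variable models with weak signal \citep{Bandeira,Balanov}. For the passage from moments to the Wasserstein distance, see \cite{Kong}. The new ingredients are a growth argument for identifiability, polynomial statistics which isolate the $r$th moments on any tree (Lemma~\ref{l:poly}), and a matching bound on the Fisher information, uniform in the size of the database (Proposition~\ref{p:fisher}).

\begin{remark}[Notation]
Throughout, $\T$ is a fixed finite tree with root $o$, leaves $1,\dots,K$ and positive edge lengths, and $o$ has at least two children. Points inside edges belong to $\T$. We write $d$ for the path metric and $v\wedge w$ for the most recent common ancestor of $v,w\in\T$. The Wasserstein distance $W(\Lambda,\Lambda')$ is the supremum of $\int f\,d(\Lambda-\Lambda')$ over all $1$-Lipschitz functions $f$ on $\T$. We code an allele frequency $x\in[0,1]$ by $z=2x-1$, such that the Wright--Fisher generator reads
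$$L=\tfrac12x(1-x)\partial_x^2=\tfrac12(1-z^2)\partial_z^2.$$
Since $L$ does not increase degrees, $e^{sL}$ is defined on polynomials for all $s\in\mathbb R$. For operators, $\ad_PQ=PQ-QP$. Positive constants $c,C$ may change from line to line. They never depend on $M$, $F$ or the size of the database.
\end{remark}

\section{Model and main results}

\begin{definition}[Admixture model with ghost populations]\label{def}
Let $F\in(0,1]$, let $\nu$ be a law on $[-1,1]$, let $h:[-1,1]\to[-1,1]$ be measurable, and let $\Lambda$ be a probability measure on $\T$. A marker is generated as follows.
\begin{enumerate}
\item Starting from $\xi_o\sim\nu$, the frequency $(\xi_v)_{v\in\T}$ moves away from the root as a diffusion with generator $FL$, independently on different branches. We write $Z_k=\xi_k$ for its value at leaf $k$, and $Z=(Z_1,\dots,Z_K)$.
\item Given $\xi$, the reference counts $Y_k\sim\mathrm{Bin}(2N_k,(1+Z_k)/2)$, $k=1,\dots,K$, and the test allele $X\in\{-1,1\}$ are independent, and
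\begin{equation}\label{eq:model}
\E[X\mid\xi]=\int_{\T\setminus\{o\}}\xi_v\,\Lambda(dv)+\Lambda(\{o\})\,h(\xi_o).
\end{equation}
\end{enumerate}
The data are $M$ independent copies of $(X,Y_1,\dots,Y_K)$. The \emph{individual admixture} is $q_k=\Lambda(\{k\})$, and the \emph{ghost fraction} is $\gamma=1-\sum_kq_k$. We put
$$\hat Z_k=\frac{Y_k}{N_k}-1,\qquad N=\min_kN_k,\qquad \rho=F+\frac1N,\qquad \eps=\frac{F^2}{\rho}=\frac{NF^2}{1+NF}.$$
\end{definition}

Note that $F^2/2\leq\eps\leq1$. Along each path from the root, $\xi$ is a martingale with quadratic variation at most $CF$. Hence, for every integer $a\geq1$,
\begin{equation}\label{eq:mom}
\E|\xi_v-\xi_o|^{2a}\leq CF^a,\qquad \E|\hat Z_k-\xi_o|^{2a}\leq C\rho^a.
\end{equation}

\begin{remark}[Interpretation and the diploid case]\label{rem:dip}
\begin{enumerate}
\item Step 1 is the pure drift model on a tree; see e.g.\ \cite{Gautier}. The $F_{ST}$ between reference populations is of order $F$. For $\gamma=0$, \eqref{eq:model} is the usual admixture model for a single allele.
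\item A population which splits off at $v$ and then drifts for an arbitrary time has conditional mean frequency $\xi_v$. So \eqref{eq:model} covers any amount of drift in the ghosts, mixing among them, and drift after admixture. Ghosts with the same split point are pooled. Sources which separated before $o$ are counted in $\Lambda(\{o\})$, and $h(\xi_o)$ is their conditional mean frequency.
\item Pseudo-haploid data consist of one allele per marker. From a diploid sample we can pick one allele at random, so identifiability and all upper bounds hold for diploids with any degree of inbreeding. The lower bounds carry over to diploids if the dependence between the two copies is unrestricted, since the copies may then be identical. We do not claim them for diploids known to be outbred.
\end{enumerate}
\end{remark}

\begin{remark}[Second moments do not suffice]\label{rem:second}
Let $v$ lie on the edge above leaf $1$, with $s=Fd(v,1)$. Then $\E[1-\xi_vZ_1]=e^s\,\E[1-Z_1^2]$, while $\E[\xi_v]$ and $\E[\xi_vZ_k]$, $k\neq1$, do not depend on $s$. Consider a sample which comes entirely from a ghost at $s$. It has the same moments $\E[X]$ and $\E[XZ_k]$ as a mixture of population $1$ and a ghost at $s'>s$ on this edge with $\gamma=(e^s-1)/(e^{s'}-1)$.

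If drift is replaced by Brownian motion, higher moments do not help either. The mean of a Brownian bridge is affine in time, so $\E[X\mid Z]$ then depends on the restriction of $\Lambda$ to an edge only through its mass and its mean.
\end{remark}

\subsection{Identifiability}
We start with an infinite database, i.e.\ $Z$ is observed.

\begin{assumption}\label{ass1}
The absolutely continuous part of $\nu$ does not vanish.
\end{assumption}

\begin{theorem}[One genome identifies its sources]\label{T1}
Let $K\geq2$, fix $F$, and let Assumption~\ref{ass1} hold. If $(\nu,h,\Lambda)$ and $(\nu',h',\Lambda')$ give the same law of $(X,Z)$, then $\Lambda=\Lambda'$. In particular, $q$ and $\gamma$ are identifiable.
\end{theorem}

\begin{remark}[Unknown tree, and comparison to size histories]
The rooted tree with metric $Fd$ is itself determined by the law of $Z$, because
$$\E[1-Z_kZ_l]=e^{-Fd(o,k\wedge l)}\int(1-z^2)\,\nu(dz)$$
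for all $k,l$, and $k\wedge l=o$ for some pair.

The non-identifiability of size histories found by \cite{Myers} rests on the fact that frequency spectra see a Laplace transform only at the sparse eigenvalues $\binom j2$. For $\Lambda$, the \emph{differences} of consecutive eigenvalues appear instead, and these run through the integers.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{T1}]
Put $T_k=Fd(o,k)$. For every polynomial $f$, we have $\E[(e^{-T_kL}f)(Z_k)\mid\xi_o]=f(\xi_o)$, which implies $\nu=\nu'$.

\emph{Step 1: a bilinear identity.} Fix leaves $k,l$ with $k\wedge l=o$ and polynomials $f_1,f_2$. Let
$$\Phi=(e^{-T_kL}f_1)(Z_k)\,(e^{-T_lL}f_2)(Z_l),\qquad B_s=e^{sL}\,z\,e^{-sL},$$
where $z$ acts by multiplication. If $s=Fd(o,v\wedge k)>0$, the Markov and martingale properties give $\E[\xi_v\Phi\mid\xi_o]=(f_2\,B_sf_1)(\xi_o)$. The symmetric formula holds if $d(o,v\wedge l)>0$. All other points, including the root term in \eqref{eq:model}, contribute $f_1f_2$ times a bounded function of $\xi_o$.

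Let $\mu_1$ and $\mu_2$ be the images of $\Lambda-\Lambda'$ under $v\mapsto Fd(o,v\wedge k)$ and $v\mapsto Fd(o,v\wedge l)$, both restricted to $(0,\infty)$. Since $\E[X\Phi]$ agrees in both models, there is a bounded function $H$ such that, for all $f_1,f_2$,
\begin{equation}\label{eq:bil}
\int\Big(f_2\int B_sf_1\,\mu_1(ds)+f_1\int B_sf_2\,\mu_2(ds)+Hf_1f_2\Big)d\nu=0.
\end{equation}

\emph{Step 2: eigenfunctions.} For $j\geq2$, let $Q_j(z)=(1-z^2)P^{(1,1)}_{j-2}(z)/(j-1)$, with the Jacobi polynomials $P_n^{(1,1)}$. It is classical \citep{Kimura,Szego} that $|Q_j|\leq1$ on $[-1,1]$, that $LQ_j=-\binom j2Q_j$, and that
$$zQ_j=(1-c_j)Q_{j+1}+c_jQ_{j-1},\qquad c_j=\frac{j-2}{2j-1},$$
where the last term is absent for $j=2$. Therefore,
\begin{equation}\label{eq:Bs}
B_sQ_j=(1-c_j)e^{-js}Q_{j+1}+c_je^{(j-1)s}Q_{j-1}.
\end{equation}
Darboux's formula \citep[Theorem 8.21.8]{Szego} states that
$$P_n^{(1,1)}(\cos\vartheta)=n^{-1/2}w(\vartheta)\cos\big((n+\tfrac32)\vartheta-\tfrac{3\pi}4\big)+O(n^{-3/2}),$$
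uniformly on compact subsets of $(0,\pi)$, with a continuous $w>0$. By Assumption~\ref{ass1} and the Riemann--Lebesgue lemma, the norms $n_j=\|Q_j\|_{L^2(\nu)}$ satisfy $cj^{-3/2}\leq n_j\leq1$.

\emph{Step 3: polynomial growth.} Let $m_j=\max_{i=1,2}|\int e^{js}\mu_i(ds)|$. For $j\geq3$, insert $(f_1,f_2)=(Q_{j+1},Q_j)$ and $(Q_j,Q_{j+1})$ into \eqref{eq:bil}. The terms with $H$ or with a decaying exponential from \eqref{eq:Bs} are bounded. The Cauchy--Schwarz inequality thus gives
$$c_{j+1}m_jn_j^2\leq c_jm_{j-1}n_{j-1}n_{j+1}+C.$$
Dividing by $n_jn_{j+1}$, we obtain
$$c_{j+1}m_j\frac{n_j}{n_{j+1}}\leq c_jm_{j-1}\frac{n_{j-1}}{n_j}+Cj^3.$$
This telescopes, so the left hand side is $O(j^4)$ and $m_j=O(j^6)$.

\emph{Step 4: conclusion.} The image of $\mu_1$ under $s\mapsto e^s$ is a signed measure on a bounded subset of $(1,\infty)$ whose moments grow at most polynomially. The Laurent series of its Stieltjes transform therefore converges on $\{|\zeta|>1\}$. So this transform extends analytically across $(1,\infty)$, and the Stieltjes inversion formula gives $\mu_1=0$.

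For $v\neq o$, let $\T_v$ consist of $v$ and its descendants. Choosing a leaf $k\in\T_v$, and $l$ with $k\wedge l=o$, we find $(\Lambda-\Lambda')(\T_v)=\mu_1([Fd(o,v),\infty))=0$. Together with $\emptyset$ and $\T$, the sets $\T_v$ form a $\pi$-system which generates the Borel sets. Hence $\Lambda=\Lambda'$.
\end{proof}

\subsection{Minimax rates for finite $M$ and $N$}
In this subsection, estimators may use $\T$ and $F$, but not $\nu$ or $h$. We fix $0<\delta\leq1/4$. The first of the following assumptions keeps the ancestral frequency $x$ from concentrating on $\{0,\frac12,1\}$.

\begin{assumption}\label{ass2}
We have $\int z^2(1-z^2)\,\nu(dz)\geq\delta$.
\end{assumption}

\begin{assumption}\label{ass3}
We have $\Lambda=\sum_{k=1}^Kq_k\delta_k+\sum_{i=1}^g\gamma_i\delta_{v_i}$ with weights $q_k,\gamma_i\geq0$. The points $v_1,\dots,v_g$ have distance at least $\delta$ from each other and from the leaves.
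\end{assumption}

Weights may vanish, so $g$ is only an upper bound on the number of ghosts. It is not known which edges carry them.

\begin{theorem}[Minimax rate with $g$ ghosts]\label{T2}
Let $K\geq3$ and $g\geq1$, and let $\delta$ be so small that all edges have length at least $(2g+2)\delta$. There are $F_0,c,C>0$, depending only on $\T,g,\delta$, such that for all $F\leq F_0$, $M\geq1$ and $N\geq g+1$,
\begin{equation}\label{eq:T2}
c\min\Big\{1,\frac1{M\eps^{2g}}\Big\}\leq\inf_{\hat q}\sup_{\nu,h,\Lambda}\E\|\hat q-q\|^2\leq C\min\Big\{1,\frac1{M\eps^{2g}}\Big\}.
\end{equation}
The supremum is taken under Assumptions~\ref{ass2} and~\ref{ass3}. The same bounds hold for the losses $(\hat\gamma-\gamma)^2$ and $W(\hat\Lambda,\Lambda)^2$. The lower bounds remain true, with $c$ depending on $\nu$, if $\nu$ is any known law with compact support in $(-1,1)$.
\end{theorem}

\begin{theorem}[Minimax rate with arbitrarily many ghosts]\label{T3}
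Let $K\geq2$ and fix an integer $r\geq1$. Consider a sequence of models with $F\to0$, $2N\geq r+2$, $M\eps^r\to\infty$ and $M\eps^{r+1}\to0$. Let
$$\mathcal R=\inf_{\hat\Lambda}\sup_{\nu,h,\Lambda}\E\,W(\hat\Lambda,\Lambda),$$
where $\nu$ satisfies Assumption~\ref{ass2} and $\Lambda$ is arbitrary. Then
$$c/r\leq\liminf\mathcal R\leq\limsup\mathcal R\leq C/r,$$
with $c,C>0$ depending only on $\T$.
\end{theorem}

Both theorems are proved in Section~\ref{S25}, using the next two subsections.

\subsection{Estimating the moments of $\Lambda$}
Call a continuous function on $\T$ \emph{harmonic} if it is affine on edges and its outgoing slopes add up to zero at every vertex which is not a leaf. Such a function is determined by its values at the leaves. Let $\omega_k$ be harmonic with value $1$ at leaf $k$ and $0$ at the other leaves. Then $\sum_k\omega_k=1$, and by the maximum principle, $\omega_k(v)>0$ whenever $v$ is not a leaf. We measure differences in moments by
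$$D_r(\Lambda,\Lambda')=\max_P\Big|\int P\,d(\Lambda-\Lambda')\Big|,$$
where $P$ runs through the monomials in $\omega_1,\dots,\omega_K$ of degree at most $r$.

For $\eta\in\mathbb R^K$ with $\sum_k\eta_k=0$, put
$$u_\eta(v)=\sum_k\eta_k\,d(o,v\wedge k).$$
On an edge $e$, this function has slope $\sum_{k\in\mathcal K_e}\eta_k$, where $\mathcal K_e$ is the set of leaves below $e$. So it is harmonic. By counting dimensions, the $u_\eta$ and the constants span all harmonic functions. By polarization, the powers $u_\eta^j$ with $j\leq r$ span the polynomials in $\omega=(\omega_k)_k$ of degree at most $r$.

The special case $u_{kl}=d(o,\cdot\wedge k)-d(o,\cdot\wedge l)$ is an isometry on the path between the leaves $k$ and $l$. Any two points lie on such a path, and hence
\begin{equation}\label{eq:bilip}
d(v,w)\leq C\max_k|\omega_k(v)-\omega_k(w)|.
\end{equation}

The next lemma gives an analogue of the Hermite polynomials, adapted to both drift on $\T$ and binomial sampling. Put $\kappa_r(z)=(1-z^2)^{(r+1)/2}$ for odd $r$, and $\kappa_r(z)=z^2(1-z^2)^{r/2}$ for even $r$.

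\begin{lemma}[A statistic for the $r$th moment]\label{l:poly}
Let $r\geq1$, $2N\geq r+2$ and $\sum_k\eta_k=0$. There are a polynomial $\Theta$ on $\mathbb R^K$ and polynomials $b(v,\cdot)$, $v\in\T$, of degree at most $r+2$, none of them depending on $(\nu,h,\Lambda)$, such that:
\begin{enumerate}
\item $\E[\Theta(\hat Z)^2]\leq C\rho^r$.
\item $\E[X\Theta(\hat Z)]=F^r\iint b(v,z)\,\nu(dz)\Lambda(dv)$.
\item $b(v,z)=(-1)^{\lfloor r/2\rfloor}\kappa_r(z)u_\eta(v)^r+R(v,z)$, where the coefficients of $R(v,\cdot)$ are bounded by $CF$ and are $CF$-Lipschitz in $v$.
\end{enumerate}
Moreover, for $j\leq r+2$, the moment $\int z^j\,d\nu$ is the expectation of a known function of $\hat Z$ which is bounded by $C$. Here, $C$ depends only on $\T,r,\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Let $\mathcal P$ be the space of polynomials in $z_1,\dots,z_K$ of total degree at most $r+2$. For an edge $e$ of length $\ell_e$, define
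$$L_e=\tfrac12\sum_{k,l\in\mathcal K_e}(1-z_kz_l)\partial_k\partial_l.$$
This operator preserves $\mathcal P$. If all variables in $\mathcal K_e$ are set equal to $z$, it acts as $L$ in $z$. Operators of edges with disjoint sets $\mathcal K_e$ commute. Hence $U=\prod_ee^{F\ell_eL_e}$ is well defined if we write each edge to the left of its descendants. Induction from the leaves to the root, using the independence of branches, gives
\begin{equation}\label{eq:U}
\E[\Phi(Z)\mid\xi_o=z]=(U\Phi)(z,\dots,z),\qquad\Phi\in\mathcal P.
\end{equation}

Next, let $(S\Theta)(Z)=\E[\Theta(\hat Z)\mid Z]$. Then $S=S_1\cdots S_K$, where $S_k$ acts on $z_k$ and maps $z_k^j$ to $z_k^j\prod_{i<j}(1-i/(2N_k))$ plus terms of lower degree. Since $2N\geq r+2$, it is invertible on $\mathcal P$. We set
$$\Theta=S^{-1}U^{-1}\Psi,\qquad\Psi=\begin{cases}\big(\sum_k\eta_kz_k\big)^r,&r\text{ odd},\\ z_1\big(\sum_k\eta_kz_k\big)^r,&r\text{ even}.\end{cases}$$

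\emph{Step 2: variance.} Let $\mathcal I_j\subseteq\mathcal P$ consist of the polynomials whose derivatives of order less than $j$ vanish on the diagonal $z_1=\dots=z_K$, with $\mathcal I_j=\mathcal P$ for $j\leq0$. Call a family of polynomials, indexed by $F$ and $(N_k)_k$, \emph{small} if it has the form $\sum_{j=0}^r\rho^{(r-j)/2}\Theta_j$, where $\Theta_j\in\mathcal I_j$ has bounded coefficients. Since $\Psi\in\mathcal I_r$, it is small.

Consider operators on $\mathcal P$ of the form
\begin{equation}\label{eq:form}
\sum_{i<r}t^iP_i+O(t^r),\qquad0\leq t\leq C\rho,
\end{equation}
where $P_i$ is a fixed differential operator of order at most $2i$ preserving $\mathcal P$. They preserve smallness, since $P_i\mathcal I_j\subseteq\mathcal I_{j-2i}$.

Each $e^{-F\ell_eL_e}$ has the form \eqref{eq:form}. For $S_k$, let $t=1/(2N_k)$. The $j$th central moment of $\hat Z_k$ given $Z_k$ contains only powers $t^i$ with $i\geq j/2$. By Taylor's formula, $S_k$ is a polynomial in $t$ with the identity as constant term, and its $i$th coefficient is a differential operator of order at most $2i$. The Neumann series shows that $S_k^{-1}$ has the form \eqref{eq:form} for small $t$. The finitely many other values of $N_k$ only affect the constant in the remainder.

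So $\Theta$ is small, which gives $|\Theta(\hat Z)|\leq C(\sqrt\rho+\max_{k,l}|\hat Z_k-\hat Z_l|)^r$. Now 1.\ follows from \eqref{eq:mom}. We also see that $S^{-1}U^{-1}$ is bounded. By \eqref{eq:U}, the functions $(S^{-1}U^{-1}z_1^j)(\hat Z)$ prove the last assertion of the lemma.

\emph{Step 3: mean.} Let the path from $o$ to $v$ use the edges $e_1,\dots,e_a$, and let $t_i$ be $F$ times the length which it covers on $e_i$. Pick $k\in\mathcal K_{e_a}$ and put $V=e^{t_1L_{e_1}}\cdots e^{t_aL_{e_a}}$. We may order the factors of $U$ such that it starts with $V$. In the induction leading to \eqref{eq:U}, an additional factor $\xi_v$ then amounts to inserting a multiplication by $z_k$ to the right of $V$. Thus,
$$F^rb(v,z):=\E[\xi_v\Theta(\hat Z)\mid\xi_o=z]=(Vz_kV^{-1}\Psi)(z,\dots,z).$$
This is a polynomial in $z$ of degree at most $r+2$, and it is continuous in $v$. Since $\E[\Theta(\hat Z)\mid\xi_o]=\Psi(\xi_o,\dots,\xi_o)=0$, we have $b(o,\cdot)=0$, and the term with $h$ in \eqref{eq:model} does not contribute. This proves 2.

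\emph{Step 4: leading term.} We expand
\begin{equation}\label{eq:ad}
Vz_kV^{-1}=\sum_{i_1,\dots,i_a\geq0}\frac{t_1^{i_1}\cdots t_a^{i_a}}{i_1!\cdots i_a!}\,\ad_{L_{e_1}}^{i_1}\cdots\ad_{L_{e_a}}^{i_a}z_k.
\end{equation}
A commutator with a second order operator raises the order by at most one. So the part of \eqref{eq:ad} of degree $i$ in $t=(t_1,\dots,t_a)$ is a differential operator of order at most $i$. For $i<r$, it maps $\Psi$ to a polynomial vanishing on the diagonal.

For $i=r$, only the principal symbol $\sigma$ matters, i.e.\ the terms of order $r$ with each $\partial_l$ replaced by $\eta_l$. The value on the diagonal is $r!\,\sigma$ for odd $r$, and $r!\,z\sigma$ for even $r$. We compute $\sigma$ as in Egorov's theorem. The principal symbol of a commutator is the Poisson bracket of the symbols. Hence $\ad_{L_e}$ acts on symbols as the derivative along the Hamiltonian flow of $\frac12\sum_{l,m\in\mathcal K_e}(1-z_lz_m)\eta_l\eta_m$, which is
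$$\dot z_l=\sum_{m\in\mathcal K_e}(1-z_lz_m)\eta_m,\qquad\dot\eta_l=\eta_l\sum_{m\in\mathcal K_e}z_m\eta_m,\qquad l\in\mathcal K_e.$$
Run the flows of $e_1,\dots,e_a$, in this order, for the times $t_1,\dots,t_a$. Then $\sigma$ is the Taylor term of degree $r$ in $t$ of the final value of $z_k$.

If $z_l=\sin\vartheta$ for all $l\in\mathcal K_e$, with $|\vartheta|<\pi/2$, these coordinates stay equal, and
$$\dot\vartheta=\sum_{l\in\mathcal K_e}\eta_l\cos\vartheta,\qquad\frac d{dt}(\eta_l\cos\vartheta)=0,\qquad l\in\mathcal K_e.$$
The sets $\mathcal K_{e_i}$ are nested, and $\sum_it_i\sum_{l\in\mathcal K_{e_i}}\eta_l=Fu_\eta(v)$. Starting on the diagonal at $z=\sin\vartheta$, the final value of $z_k$ is therefore $\sin(\vartheta+Fu_\eta(v)\cos\vartheta)$ for small $t$. Consequently,
$$r!\,\sigma=F^ru_\eta(v)^r(\cos\vartheta)^r\sin^{(r)}(\vartheta),$$
which gives the leading term in 3.

Finally, $Vz_kV^{-1}\Psi$ is an entire function of $t$ with values in $\mathcal P$. Its terms of degree larger than $r$ add up to $O(F^{r+1})$, and their derivative in $t_a$ is $O(F^r)$. As $t_a$ is $F$ times the position of $v$ on $e_a$, the bounds on $R$ hold on each edge. By continuity, they hold on $\T$.
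\end{proof}

\begin{proposition}[Minimum distance estimator]\label{p:est}
Let $r\geq1$ and $2N\geq r+2$, and let $\mathcal L$ be a weakly compact set of probability measures on $\T$. There is an estimator $\hat\Lambda\in\mathcal L$ such that, for all $\Lambda\in\mathcal L$ and under Assumption~\ref{ass2},
$$D_r(\hat\Lambda,\Lambda)\leq\Delta+CF\,W(\hat\Lambda,\Lambda)$$
with a random variable $\Delta$ satisfying $\E[\Delta^2]\leq C/(M\eps^r)$. Here, $C$ depends only on $\T,r,\delta$.
\end{proposition}

\begin{proof}
Choose finitely many pairs $(\eta_j,r_j)$ with $1\leq r_j\leq r$, such that the functions $u_{\eta_j}^{r_j}$ and the constants span the polynomials in $\omega$ of degree at most $r$. Let $\Theta_j,b_j$ be as in Lemma~\ref{l:poly}. Put $f_j=\int b_j(\cdot,z)\,\nu(dz)$, and let $G_j$ be the average of $F^{-r_j}X\Theta_j(\hat Z)$ over all markers. Then
$$\E[G_j]=\int f_j\,d\Lambda,\qquad\mathbb V[G_j]\leq\frac{C\rho^{r_j}}{MF^{2r_j}}\leq\frac C{M\eps^r}.$$
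Define $\hat f_j$ by replacing the moments of $\nu$ in $f_j$ by the averages of their unbiased estimators from Lemma~\ref{l:poly}. As $b_j$ has bounded coefficients, $\E\|\hat f_j-f_j\|_\infty^2\leq C/M$.

Let $\hat\Lambda$ minimize $\max_j|G_j-\int\hat f_j\,d\Lambda'|$ over $\Lambda'\in\mathcal L$. The triangle inequality gives
$$\max_j\Big|\int f_j\,d(\hat\Lambda-\Lambda)\Big|\leq2\max_j|G_j-\E[G_j]|+2\max_j\|\hat f_j-f_j\|_\infty.$$
By Lemma~\ref{l:poly}, $f_j$ equals $\pm u_{\eta_j}^{r_j}\int\kappa_{r_j}\,d\nu$ up to a $CF$-Lipschitz function. Jensen's inequality gives $\int\kappa_{r_j}\,d\nu\geq\int(z^2(1-z^2))^r\,d\nu\geq\delta^r$, and the claim follows.
\end{proof}

\begin{lemma}[$2g$ moments determine $g$ ghosts]\label{l:sep}
Let $K\geq3$, and let $\Lambda,\Lambda'$ satisfy Assumption~\ref{ass3}, with individual admixtures $q,q'$. Then
$$\|q-q'\|+W(\Lambda,\Lambda')\leq CD_{2g}(\Lambda,\Lambda'),$$
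where $C$ depends only on $\T,g,\delta$.
\end{lemma}

\begin{proof}
Write $D=D_{2g}(\Lambda,\Lambda')$. Off the leaves, $\Lambda-\Lambda'$ has masses $\mu_1,\dots,\mu_a$ at distinct points $y_1,\dots,y_a$, where $a\leq2g$. We have $\omega_k(y_i)\geq c$ for all $k,i$. Call two of these points \emph{partners} if their distance is less than $\delta/2$. Among any three points, two are atoms of the same measure, so each point has at most one partner.

For $i\neq j$, we use two polynomials in $\omega$. First, by \eqref{eq:bilip}, there is $k$ such that $A_{ij}=\omega_k-\omega_k(y_j)$ satisfies $|A_{ij}(y_i)|\geq c\,d(y_i,y_j)$. Second, since
$$A_{ij}=\sum_{l\neq k}\big(\omega_l(y_j)\omega_k-\omega_k(y_j)\omega_l\big),$$
one of these summands satisfies such a bound as well. As $K\geq3$, we can multiply it by $\omega_m$ for some $m\notin\{k,l\}$. The resulting quadratic $R_{ij}$ vanishes at $y_j$ and at all leaves, and $|R_{ij}(y_i)|\geq c\,d(y_i,y_j)$.

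If $a=1$, integrating $\omega_1\omega_2$ gives $|\mu_1|\leq CD$. If $a\geq2$, fix $i$, and let $y_j$ be the partner of $y_i$, or any other point if there is no partner. The polynomial $R_{ij}\prod_{n\neq i,j}A_{in}$ has degree at most $2g$ and vanishes at all atoms except $y_i$. Integrating it yields
\begin{equation}\label{eq:pair}
|\mu_i|\,d(y_i,y_j)\leq CD.
\end{equation}
In particular, $|\mu_i|\leq CD$ if $y_i$ has no partner.

If $y_i,y_j$ are partners, we also integrate $P=\omega_1\omega_2\prod_{n\neq i,j}A_{in}$ and obtain $|\mu_iP(y_i)+\mu_jP(y_j)|\leq CD$. Since $|P(y_i)|\geq c$ and $P$ is $C$-Lipschitz, \eqref{eq:pair} gives $|\mu_i+\mu_j|\leq CD$.

Altogether, $|\sum_i\mu_if(y_i)|\leq CD(\|f\|_\infty+\mathrm{Lip}(f))$ for every Lipschitz function $f$. Taking $f=\omega_k$, we get $|q_k-q_k'|\leq CD$. These two bounds imply $W(\Lambda,\Lambda')\leq CD$.
\end{proof}

\subsection{A bound on the Fisher information}
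In this subsection, we use the frequency scale $x=(1+z)/2$. The first lemma says that a sample carries no more information on a past frequency than its ancestors at that time.

\begin{lemma}[Smoothing by the coalescent]\label{l:coal}
Run the Wright--Fisher diffusion from $x\in(0,1)$ for a time $s>0$, and let $Y$ be the allele count in a sample of size $n$ taken at the end. For any function $\varphi$ and $j\geq0$,
$$\big|\partial_x^j\,\E_x[\varphi(Y)]\big|^2\leq j!\,\Big(\frac{\min\{n,1+4j/s\}}{x(1-x)}\Big)^j\,\E_x[\varphi(Y)^2].$$
\end{lemma}

\begin{proof}
The case $j=0$ is clear, so let $j\geq1$. We use the following standard description of $Y$ \citep{Kingman,Tavare}. The number $A_s$ of ancestors of the sample is a death process which starts in $n$ and jumps from $a$ to $a-1$ at rate $\binom a2$. Given $A_s=a$, the allele count $B$ among the ancestors is $\mathrm{Bin}(a,x)$. The law of $Y$ given $(A_s,B)$ does not depend on $x$.

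Let $\beta_x$ denote the weights of $\mathrm{Bin}(a,x)$. Comparing coefficients in
$$\sum_i\frac{\beta_{x+y}(i)\beta_{x+y'}(i)}{\beta_x(i)}=\Big(1+\frac{yy'}{x(1-x)}\Big)^a$$
gives $\sum_i(\partial_x^j\beta_x(i))^2/\beta_x(i)\leq j!\,a^j/(x(1-x))^j$. By the Cauchy--Schwarz inequality, it remains to bound $m(s)=\E[A_s^j]$.

Clearly, $m\leq n^j$. From $\binom a2(a^j-(a-1)^j)\geq(a^{j+1}-1)/4$ and Jensen's inequality, we get $m'\leq-(m^{1+1/j}-1)/4$. The function $(1+4j/s)^j$ satisfies the reverse differential inequality and tends to infinity as $s\to0$. Hence it dominates $m$.
\end{proof}

We number the leaves such that $N_1=N$. Let $\ell$ be the length of the edge above leaf $1$, and let $[t]$ be the point on this edge at distance $t$ from the leaf.

\begin{proposition}[Matching moments hide ancestry]\label{p:fisher}
Let $r\geq1$, and let $\nu$ have compact support in $(-1,1)$. For $\theta\in[0,\theta_0]$, let
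$$\Lambda_\theta=\tfrac12\delta_2+\sum_{i=0}^Ja_i(\theta)\,\delta_{[t_i(\theta)]}$$
be probability measures, where $a_i>0$ and $t_i$ are continuously differentiable, $t_0\equiv0$, and $0<t_i<\ell$ for $i\geq1$. Assume that $\sum_ia_it_i^j$ does not depend on $\theta$ for $j=0,\dots,r-1$. Then the Fisher information on $\theta$ in one marker is at most $C\eps^r$, where $C$ depends only on $\T$, $r$, $\nu$ and the path $(\Lambda_\theta)_\theta$.
\end{proposition}

\begin{proof}
Write $x(t)$ for the frequency at $[t]$, $p_2$ for the frequency at leaf $2$, and $Y=(Y_1,\dots,Y_K)$. Given $\xi$, the probability of $X=1$ is $\pi_\theta=\frac12p_2+\sum_ia_ix(t_i)$. Fix $\theta$ and a function $\varphi=\varphi(Y)$ with $\E[\pi_\theta\varphi^2]=1$. We will show that
\begin{equation}\label{eq:goal}
\big|\partial_\theta\,\E[\pi_\theta\varphi]\big|\leq C\eps^{r/2}.
\end{equation}
The supremum over $\varphi$ of the squared left hand side is the contribution of $\{X=1\}$ to the Fisher information. The contribution of $\{X=-1\}$ is bounded in the same way, by exchanging the alleles.

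\emph{Step 1: derivatives along the edge.} Let $\mathcal G$ be generated by $Y_2,\dots,Y_K$ and by $\xi$ outside of $\{[t]:0\leq t<\ell\}$. Put $\psi_t(x)=\E[\varphi\mid\mathcal G,x(t)=x]$, which is a polynomial in $x$ with $\partial_t\psi_t=FL\psi_t$. For $0<t\leq\ell$ and $j\leq r$, we have $\min\{2N,1+4j/(Ft)\}\leq C/(\rho t)$. So Lemma~\ref{l:coal} gives
\begin{equation}\label{eq:der}
F^j|\partial_x^j\psi_t(x)|\leq C\Big(\frac{\eps}{t\,x(1-x)}\Big)^{j/2}\,\E[\varphi^2\mid\mathcal G,x(t)=x]^{1/2}.
\end{equation}
Let $\Gamma\in\mathcal G$, and let $P$ be a differential operator with smooth coefficients. Since $t$ runs backwards in time,
\begin{equation}\label{eq:comm}
\frac d{dt}\E\big[1_\Gamma(P\psi_t)(x(t))\big]=-F\,\E\big[1_\Gamma((\ad_LP)\psi_t)(x(t))\big].
\end{equation}
In particular, $m_\Gamma(t)=\E[1_\Gamma x(t)\varphi]$ satisfies
$$m_\Gamma'(t)=-F\,\E\big[1_\Gamma(D\psi_t)(x(t))\big],\qquad D=\ad_Lx=x(1-x)\partial_x.$$
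Define the linear functional
$$\mathcal Dm=\sum_{i=0}^Ja_i'(\theta)m(t_i)+\sum_{i=1}^Ja_it_i'(\theta)m'(t_i).$$
By assumption, it vanishes on polynomials of degree less than $r$. The derivative in \eqref{eq:goal} equals $\mathcal Dm_\Gamma+\mathcal Dm_{\Gamma^c}$.

Choose $\alpha>0$ such that the root frequency lies in $[3\alpha,1-3\alpha]$ almost surely. By \eqref{eq:mom}, the frequency at any given point lies outside $[2\alpha,1-2\alpha]$ with probability at most $CF^{2r}\leq C\eps^r$. We take $\Gamma=\{2\alpha\leq p_2\leq1-2\alpha\}$.

\emph{Step 2: the event $\Gamma^c$.} Since $\pi_\theta\geq a_ix(t_i)$, we have $\E[x(t_i)\varphi^2]\leq C$. The Cauchy--Schwarz inequality gives $|m_{\Gamma^c}(t_i)|\leq C\,\mathbb P(\Gamma^c)^{1/2}$. Together with \eqref{eq:der} for $j=1$, it gives the same bound for $|m_{\Gamma^c}'(t_i)|$, $i\geq1$. Hence $|\mathcal Dm_{\Gamma^c}|\leq C\eps^{r/2}$.

\emph{Step 3: the event $\Gamma$.} Here $\pi_\theta\geq\alpha$, so $\E[1_\Gamma\varphi^2]\leq1/\alpha$. Let $0\leq\chi\leq1$ be smooth, equal to $1$ on $[2\alpha,1-2\alpha]$ and supported in $[\alpha,1-\alpha]$. Split $m_\Gamma=m_1+m_2$, where $m_2(0)=0$, and where $m_1'$ and $m_2'$ arise from $m_\Gamma'$ by replacing $D$ with $\chi D$ and $(1-\chi)D$, respectively.

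By \eqref{eq:der} and the Cauchy--Schwarz inequality,
$$|m_2'(t)|\leq Ct^{-1/2}\,\mathbb P\big(\chi(x(t))<1\big)^{1/2}\leq Ct^{-1/2}\eps^{r/2}.$$
This is integrable at $0$, so $|\mathcal Dm_2|\leq C\eps^{r/2}$.

For $m_1$, repeated use of \eqref{eq:comm} gives
$$m_1^{(r)}(t)=(-F)^r\,\E\big[1_\Gamma\big((\ad_L^{r-1}(\chi D))\psi_t\big)(x(t))\big].$$
The operator $\ad_L^{r-1}(\chi D)$ has order at most $r$, and its coefficients are supported in $[\alpha,1-\alpha]$. Hence \eqref{eq:der} and $F^2\leq C\eps/t$ yield $|m_1^{(r)}(t)|\leq C(\eps/t)^{r/2}$.

Subtract from $m_1$ its Taylor polynomial of degree $r-1$ at $\ell$, which does not change $\mathcal Dm_1$. At every $t\in[0,\ell]$, including the leaf, the remainder is bounded by
$$C\int_t^\ell(s-t)^{r-1}(\eps/s)^{r/2}\,ds\leq C\eps^{r/2}\int_0^\ell s^{r/2-1}\,ds\leq C\eps^{r/2}.$$
The points $t_1,\dots,t_J$ are bounded away from $0$, so the derivative of the remainder is also at most $C\eps^{r/2}$ there. This proves \eqref{eq:goal}.
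\end{proof}

\subsection{Proofs of the minimax rates}\label{S25}
For the lower bounds, we use Le Cam's two point method \citep[Chapter~2]{Tsybakov}. In the setting of Proposition~\ref{p:fisher}, the laws $P_\theta$ of one marker satisfy $\sum(\sqrt{P_\theta}-\sqrt{P_0})^2\leq C\theta^2\eps^r$, where the sum runs over all outcomes. For $M$ markers, the total variation distance is therefore
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_\theta^{\otimes M},P_0^{\otimes M})\leq C\theta\sqrt{M\eps^r}.
\end{equation}
Suppose that this is at most $1/2$. Then, under one of the two laws, any estimator misses its target by at least half the distance between the two targets, with probability at least $1/4$. Note that the point mass at $z=1/\sqrt2$ satisfies Assumption~\ref{ass2} and has compact support in $(-1,1)$.

\begin{proof}[Proof of Theorem~\ref{T2}]
For the upper bounds, apply Proposition~\ref{p:est} with $r=2g$ to the compact class from Assumption~\ref{ass3}. Let $\hat q$ and $\hat\gamma$ be the individual admixture and the ghost fraction of $\hat\Lambda$. Lemma~\ref{l:sep} gives
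$$\|\hat q-q\|+W(\hat\Lambda,\Lambda)\leq C\Delta+CF\,W(\hat\Lambda,\Lambda).$$
For small $F_0$, the last term is absorbed by the left hand side. Since $\E[\Delta^2]\leq C/(M\eps^{2g})$ and all losses are bounded, the upper bounds follow.

For the lower bounds, take $J=g$, $a_i(0)=1/(2g+2)$ and $t_i(0)=i\ell/(g+1)$. At this point, the Jacobian of
$$(a_i,t_i)_{i=1,\dots,g}\mapsto\Big(\sum_{i=1}^ga_it_i^j\Big)_{j=0,\dots,2g-1}$$
is a confluent Vandermonde matrix, up to positive factors in its columns, and is thus invertible. By the inverse function theorem, there is a smooth path along which the component $j=0$ decreases by $\theta$ and all other components stay constant. Put $a_0(\theta)=a_0(0)+\theta$.

For small $\theta_0$, the measures $\Lambda_\theta$ satisfy Assumption~\ref{ass3} and the conditions of Proposition~\ref{p:fisher} with $r=2g$. Between $\Lambda_0$ and $\Lambda_\theta$, both $q_1$ and $\gamma$ differ by $\theta$. The test function $(\delta-d(\cdot,1))_+$ shows that $W(\Lambda_\theta,\Lambda_0)\geq\delta\theta$. Choosing $\theta=c\min\{1,(M\eps^{2g})^{-1/2}\}$ with a small $c$ in \eqref{eq:tv} completes the proof.
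\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
A $1$-Lipschitz function $f$ on $\T$ can be written as $f(o)+\sum_ef_e$, where $f_e$ has the increments of $f$ on the edge $e$ and is constant on each other edge. For $k\in\mathcal K_e$ and $l$ with $k\wedge l=o$, the function $f_e$ is a $1$-Lipschitz function of $u_{kl}$. By Jackson's theorem, it is within uniform distance $C/r$ of a polynomial of degree at most $r$ in $u_{kl}$. Hence, for all $\Lambda,\Lambda'$,
$$W(\Lambda,\Lambda')\leq C/r+C_rD_r(\Lambda,\Lambda'),$$
where $C$ depends only on $\T$, and $C_r$ also on $r$. Proposition~\ref{p:est}, applied to all probability measures on $\T$, gives $\E D_r(\hat\Lambda,\Lambda)\to0$ uniformly. This proves the upper bound.

For the lower bound, let $\theta\in[0,\frac12]$ and
$$t_i=\frac{i\ell}{r+2},\qquad a_i(\theta)=2^{-r-2}\binom{r+1}i\big(1+(-1)^i\theta\big),\qquad i=0,\dots,r+1.$$
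The moments of order at most $r$ do not depend on $\theta$. So Proposition~\ref{p:fisher} applies with $r+1$ in place of $r$, and the distance in \eqref{eq:tv} tends to zero. A $1$-Lipschitz function with values $(-1)^i\ell/(2r+4)$ at $[t_i]$ shows that $W(\Lambda_{1/2},\Lambda_0)\geq\ell/(8r+16)$.
\end{proof}

\begin{remark}[The case without ghosts]\label{rem:zero}
If $\gamma=0$, then $q=\int\omega\,d\Lambda$. Applying Proposition~\ref{p:est} with $r=1$ to the measures on the leaves gives $\E\|\hat q-q\|^2\leq C/(M\eps)$ for $N\geq2$ and small $F$, under Assumption~\ref{ass2}.
\end{remark}

\section{Applications}

\subsection{An explicit formula for the ghost fraction}
In the smallest case, we can solve for $\gamma$ by hand, for any amount of drift. Let $K=2$, $T_k=Fd(o,k)$ and $\Lambda=q_1\delta_1+q_2\delta_2+\gamma\delta_v$ with $\gamma>0$. Assume that $v$ lies inside the edge above leaf $1$, and put $s=Fd(v,1)$. With $H_k=e^{T_k}(1-Z_k^2)$, we have
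$$A:=\E[1-Z_1Z_2]=\int(1-z^2)\,d\nu,\qquad B:=\E[H_1H_2]=\int(1-z^2)^2\,d\nu,$$
and $e^{T_k}=A/\E[1-Z_k^2]$. Under Assumption~\ref{ass2}, $A>B$. Writing $m_j=q_1+\gamma e^{js}$ and using \eqref{eq:Bs} for $j=2$, we obtain
\begin{align*}
\E[1-XZ_2]&=A\,(1-q_2+q_2e^{-T_2}),\\
\E[1-XZ_1]&=A\,(q_2+e^{-T_1}m_1),\\
\E[XH_1Z_2]&=(A-B)e^{-2T_1}m_2+q_2(A-e^{-T_2}B).
\end{align*}
These equations determine $q_2$, $m_0=1-q_2$, $m_1$ and $m_2$ in turn, and
\begin{equation}\label{eq:explicit}
\gamma=\frac{(m_1-m_0)^2}{m_2-2m_1+m_0}.
\end{equation}
The third equation supplies the information which is missing in Remark~\ref{rem:second}.

The expectations involved contain each population only through $Z_k$ or $1-Z_k^2$. These have the conditionally unbiased estimators $\hat Z_k$ and $\frac{2N_k}{2N_k-1}(1-\hat Z_k^2)$. Averaging over markers and inserting into \eqref{eq:explicit} gives an estimator $\hat\gamma$, and $\sqrt M(\hat\gamma-\gamma)$ is asymptotically normal as $M\to\infty$ by the delta method. Here, the edge lengths may be unknown, and a single diploid per reference population suffices.

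\subsection{More markers or a larger database?}
The following table lists the scales for $M$ from Remark~\ref{rem:zero} and Theorem~\ref{T2}. It ignores the constants, which we have not evaluated, and only illustrates the dependence on $F$, $N$ and $g$.

\begin{center}
\begin{tabular}{cc|ccc}
$F$ & $N$ & no ghost, $\eps^{-1}$ & one ghost, $\eps^{-2}$ & two ghosts, $\eps^{-4}$\\\hline
$0.1$ & $100$ & $11$ & $121$ & $1.5\cdot10^4$\\
$0.1$ & $10$ & $20$ & $400$ & $1.6\cdot10^5$\\
$0.01$ & $100$ & $200$ & $4\cdot10^4$ & $1.6\cdot10^9$\\
$0.01$ & $10$ & $1100$ & $1.2\cdot10^6$ & $1.5\cdot10^{12}$
\end{tabular}
\end{center}

In the range $\eps^{-1}\ll M\ll\eps^{-2}$, IA can be estimated accurately if the database is known to be complete. Yet no estimator is uniformly consistent once a single ghost is possible. This quantifies the observation of \cite{PR} that small error bars do not indicate a complete database.

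For a complete database, these authors found additional markers to be more useful than additional reference individuals. With ghosts, the answer depends on $NF$. If $NF\leq1$, the rate $1/(M\eps^{2g})$ is of order $1/(MN^{2g}F^{4g})$, so $N$ enters with a higher power than $M$. If $NF\geq1$, it is of order $1/(MF^{2g})$, and enlarging the database gains at most a constant factor.

\section{Discussion}
Under Wright--Fisher drift on a tree, ancestry from missing populations leaves a trace in the unlinked markers of a single genome. The map $\omega$ sends each point of the tree to a vector of ancestry proportions. Statistics which are linear in allele frequency differences see, to leading order, only the mean of $\omega$ under $\Lambda$. On a star with three equal edges, this mean is $(\frac13,\frac13,\frac13)$ both for an evenly admixed sample and for a ghost at the root. This is in line with the simulations in Section~3.2 of \cite{PR}. The two samples differ in the higher moments of $\omega$, and Theorems~\ref{T2} and~\ref{T3} give the worst-case cost of recovering $\Lambda$ from such moments.

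Our results use the form of the Wright--Fisher generator beyond its Gaussian approximation. Mutation or selection below the root, gene flow between reference populations, linkage, and the choice of markers by their frequencies in the database are not covered. The last point matters for forensic panels, whose markers are chosen for large frequency differences. Ascertainment in an outgroup which is independent of the sample and the database given $\xi_o$ is covered, since it only changes $\nu$.

Some questions remain open within the model. Theorems~\ref{T2} and~\ref{T3} treat the tree as known and require weak drift, and we have not determined the rate in Theorem~\ref{T2} for $K=2$. The lower bounds concern alleles which are common at the root, so a law $\nu$ with many rare alleles may allow for better rates. Finally, the heterozygosity of a diploid sample which is known to be outbred carries further information, and its effect on the exponent $2g$ is not settled here.

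\begin{thebibliography}{99}
\bibitem[Alexander et~al.(2009)]{Alexander} D.~H. Alexander, J.~Novembre and K.~Lange. Fast model-based estimation of ancestry in unrelated individuals. \emph{Genome Res.} 19:1655--1664, 2009.
\bibitem[Balanov et~al.(2026)]{Balanov} A.~Balanov, T.~Bendory and D.~Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.
\bibitem[Bandeira et~al.(2020)]{Bandeira} A.~S. Bandeira, J.~Niles-Weed and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2:25--75, 2020.
\bibitem[Bhaskar and Song(2014)]{Bhaskar} A.~Bhaskar and Y.~S. Song. Descartes' rule of signs and the identifiability of population demographic models from genomic variation data. \emph{Ann. Statist.} 42:2469--2493, 2014.
\bibitem[Dette et~al.(2026)]{Dette} H.~Dette, C.~S. Heinzel, Z.~K. Lange and P.~Pfaffelhuber. Testing for single-population ancestry in the admixture model. arXiv:2606.01990, 2026.
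\bibitem[Durvasula and Sankararaman(2020)]{Durvasula} A.~Durvasula and S.~Sankararaman. Recovering signals of ghost archaic introgression in African populations. \emph{Sci. Adv.} 6:eaax5097, 2020.
\bibitem[Garcia-Erill and Albrechtsen(2020)]{GarciaErill} G.~Garcia-Erill and A.~Albrechtsen. Evaluation of model fit of inferred admixture proportions. \emph{Mol. Ecol. Resour.} 20:936--949, 2020.
\bibitem[Gautier and Vitalis(2013)]{Gautier} M.~Gautier and R.~Vitalis. Inferring population histories using genome-wide allele frequency data. \emph{Mol. Biol. Evol.} 30:654--668, 2013.
\bibitem[Heinzel(2025)]{Heinzel} C.~S. Heinzel. Consistency and central limit results for the maximum likelihood estimator in the admixture model. arXiv:2507.19564, 2025.
\bibitem[Kamm et~al.(2020)]{Kamm} J.~Kamm, J.~Terhorst, R.~Durbin and Y.~S. Song. Efficiently inferring the demographic history of many populations with allele count data. \emph{J. Amer. Statist. Assoc.} 115:1472--1487, 2020.
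\bibitem[Kimura(1955)]{Kimura} M.~Kimura. Solution of a process of random genetic drift with a continuous model. \emph{Proc. Natl. Acad. Sci. USA} 41:144--150, 1955.
\bibitem[Kingman(1982)]{Kingman} J.~F.~C. Kingman. The coalescent. \emph{Stochastic Process. Appl.} 13:235--248, 1982.
\bibitem[Kong and Valiant(2017)]{Kong} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45:2218--2247, 2017.
\bibitem[Lawson et~al.(2018)]{Lawson} D.~J. Lawson, L.~van Dorp and D.~Falush. A tutorial on how not to over-interpret STRUCTURE and ADMIXTURE bar plots. \emph{Nat. Commun.} 9:3258, 2018.
\bibitem[Lipson et~al.(2013)]{Lipson} M.~Lipson, P.-R. Loh, A.~Levin, D.~Reich, N.~Patterson and B.~Berger. Efficient moment-based inference of admixture parameters and sources of gene flow. \emph{Mol. Biol. Evol.} 30:1788--1802, 2013.
\bibitem[Myers et~al.(2008)]{Myers} S.~Myers, C.~Fefferman and N.~Patterson. Can one learn history from the allelic spectrum? \emph{Theor. Popul. Biol.} 73:342--348, 2008.
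\bibitem[Patterson et~al.(2012)]{Patterson} N.~Patterson et~al. Ancient admixture in human history. \emph{Genetics} 192:1065--1093, 2012.
\bibitem[Pfaffelhuber and Rohde(2022)]{PR} P.~Pfaffelhuber and A.~Rohde. A central limit theorem concerning uncertainty in estimates of individual admixture. \emph{Theor. Popul. Biol.} 148:28--39, 2022. arXiv:2110.08348.
\bibitem[Pickrell and Pritchard(2012)]{Pickrell} J.~K. Pickrell and J.~K. Pritchard. Inference of population splits and mixtures from genome-wide allele frequency data. \emph{PLoS Genet.} 8:e1002967, 2012.
\bibitem[Pritchard et~al.(2000)]{Pritchard} J.~K. Pritchard, M.~Stephens and P.~Donnelly. Inference of population structure using multilocus genotype data. \emph{Genetics} 155:945--959, 2000.
\bibitem[Rogers and Bohlender(2015)]{Rogers} A.~R. Rogers and R.~J. Bohlender. Bias in estimators of archaic admixture. \emph{Theor. Popul. Biol.} 100:63--78, 2015.
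\bibitem[Szeg\H{o}(1975)]{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.
\bibitem[Tavar\'e(1984)]{Tavare} S.~Tavar\'e. Line-of-descent and genealogical processes, and their applications in population genetics models. \emph{Theor. Popul. Biol.} 26:119--164, 1984.
\bibitem[Terhorst and Song(2015)]{Terhorst} J.~Terhorst and Y.~S. Song. Fundamental limits on the accuracy of demographic inference based on the sample frequency spectrum. \emph{Proc. Natl. Acad. Sci. USA} 112:7677--7682, 2015.
\bibitem[Tsybakov(2009)]{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Tvedebrink et~al.(2018)]{Tvedebrink} T.~Tvedebrink, P.~S. Eriksen, H.~S. Mogensen and N.~Morling. Weight of the evidence of genetic investigations of ancestry informative markers. \emph{Theor. Popul. Biol.} 120:1--10, 2018.
\bibitem[Wu and Yang(2020)]{WuYang} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48:1981--2007, 2020.
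\end{thebibliography}

\end{document}
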